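\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Optimal stopping beyond quadratic growth:\\
existence and generic optimality for bounded pay-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textit{Abstract:}

We ask for which non-linear evaluations the semicontinuity assumptions of optimal
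stopping can be dropped altogether. In a Brownian filtration, we consider the
evaluation induced by a driver $g(t,z)$ which is a non-decreasing limit of
Lipschitz drivers vanishing at $z=0$. The driver may be random, non-convex or
infinite. We show that, in continuous time, every bounded pay-off has an optimal
stopping time from a given time $S<T$ if and only if, for each $\gamma>0$, the
process $\sup_z(g(t,z)-\gamma|z|^2)$ is a.s.\ non-integrable on every right
neighbourhood of $S$. In that case, in continuous time and on every Bermudan grid
containing $S$, a generic strategy (in the sense of Baire) is optimal among those
which do not stop at $S$. A single strategy has this property for all bounded lower
semicontinuous functionals of the stopped path. For convex or locally Lipschitz
drivers $g(z)$ of this class, and any Bermudan grid which is infinite with positive
probability, all bounded problems are solvable exactly when $g$ is superquadratic.
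For superquadratic $g(z)$, the first time when the value meets the pay-off can
nevertheless be a worst strategy, even on an a.s.\ finite grid.

\section{Introduction}

Existence theorems in optimal stopping usually follow one pattern. One assumes that
the pay-off is upper semicontinuous along stopping times, and one shows that it is
optimal to stop when the value first meets the pay-off.

For the \emph{linear} case, see El Karoui \cite{EK} and Kobylanski and Quenez
\cite{KQ}. In the \emph{non-linear} case, evaluations induced by Backward SDEs with
Lipschitz drivers are treated in \cite{GQ} in discrete time and in \cite{QS,GIOQ} in
continuous time. The theory of Bayraktar and Yao \cite{BY} covers convex drivers of
quadratic growth. Wu \cite{Wu} adapts the classical method to constrained BSDEs,
where the main obstacle is the lack of a strict comparison theorem. For Lipschitz
drivers and completely irregular pay-offs, the value is characterized in
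\cite{GIOQ}. It need not be attained by a stopping time, but Elmansouri, Ouknine and
Ouknine \cite{EOO} show that it is attained by a divided stopping time, which is a
relaxed notion of strategy.

Our starting point is the work of Grigorova, Quenez and Yuan \cite{GQY} (see
\cite{GA} for the infinite horizon). Their agent may stop on a random grid
$\theta_k\uparrow T$, and rewards are assessed by general operators $\rho$. If the
number of dates is bounded, the first hitting time is optimal without any continuity
assumption. On a general grid, they obtain its optimality from two kinds of
left-upper-semicontinuity (LUSC) assumptions, on the pay-off and on $\rho$.

We study how far this result can be improved. We have two aims.
\begin{itemize}
\item[1.] \textbf{To find the evaluations for which the pay-off needs no regularity.}
We work in a Brownian filtration, with drivers $g(t,z)$ which are non-decreasing
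limits of Lipschitz drivers vanishing at $z=0$. Let $S$ be the initial time.
Theorem \ref{thm_test} shows that every bounded pay-off has an optimal stopping time
in continuous time if and only if, for all $\gamma>0$ and $s>0$,
\begin{equation}\label{test}
\int_S^{(S+s)\wedge T}\sup_{z\in\R^d}\big(g(t,z)-\gamma|z|^2\big)\,dt=+\infty
\quad\text{a.s. on }\{S<T\}.
\end{equation}
For drivers $g(z)$, this means that $g$ is \emph{superquadratic}:
$\sup_z g(z)/(1+|z|^2)=+\infty$. If $g(z)$ is convex or locally Lipschitz, the same
threshold holds on each Bermudan grid which is infinite with positive probability
(Theorem \ref{thm_bermudan}). Thus, on such a grid, some assumption on a bounded
pay-off is needed for $g(z)=|z|^2$, and none is needed for
$g(z)=|z|^2\log(1+|z|)$.

\item[2.] \textbf{To describe the optimal strategies beyond this threshold.}
Equip the strategies which do not stop at $S$ with the distance $P(\tau\neq\tau')$.
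Under \eqref{test}, for each bounded pay-off, the best of these strategies form a
dense $G_\delta$ set. This property, required on all Bermudan grids containing $S$,
is again equivalent to \eqref{test}. Under \eqref{test}, in continuous time,
\emph{one and the same} stopping time is optimal from $S$ for all bounded lower
semicontinuous functionals of the stopped path (Theorem \ref{thm_universal}). The
first hitting time, on the other hand, cannot be saved. For each superquadratic
$g(z)$, there are an a.s.\ finite grid and a pay-off in $[0,1]$ for which it earns
$0$ while the value is $1$ (Proposition \ref{prop_hitting}).
\end{itemize}

The mechanism is a property that we call \emph{concentration}: the evaluation of any
position is almost carried by an event of small probability, which is observed
immediately after $S$. On such events the agent can follow better and better
strategies, and what is done elsewhere does not matter. This part of the argument
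holds in any filtration. For convex, translation invariant evaluations,
concentration is also necessary for all bounded problems in continuous time to be
solvable (Theorem \ref{thm_generic}).

The closest work on the threshold is that of Delbaen, Hu and Bao \cite{DHB}, which
does not deal with stopping. For finite convex drivers $g(z)\geq0$, and with the
opposite sign convention, they prove that the evaluation is strictly monotone if and
only if $g$ has at most quadratic growth \cite[Theorem 2.2]{DHB}. From
\cite[Section 3]{DHB} we borrow the idea of running the equation forward, with a
control $z$ for which $g(z)/|z|^2$ is large, until it meets a given solution. We use
it to prove concentration at \emph{every} terminal condition, for drivers which may
be random and non-convex. We do not know of earlier results on generic or universal
optimal stopping times. Drivers depending on $y$ are not treated here.

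Here is the plan of the paper. Section \ref{sec_general} deals with general
evaluations: the setting is in Subsections \ref{sub_frame} and \ref{sub_problem},
generic and universal optimality in Subsections \ref{sub_generic} and
\ref{sub_universal}, and the first hitting time in Subsection \ref{sub_hitting}.
Section \ref{sec_bsde} establishes the test \eqref{test} and the Bermudan threshold.
Section \ref{sec_examples} gives examples. The Appendix checks that the evaluations
of Section \ref{sec_bsde} satisfy our axioms.

\section{Optimal stopping with concentrating evaluations}\label{sec_general}

\subsection{The framework}\label{sub_frame}

We fix $T\in(0,\infty)$ and a probability space $(\Omega,\cf,P)$ with a filtration
$(\cf_t)_{t\in[0,T]}$ satisfying the usual conditions. Random variables which agree
a.s.\ are identified. We write $\ct$ for the set of stopping times with values in
$[0,T]$.

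Following \cite{GQY}, a \emph{Bermudan grid} is a non-decreasing sequence
$(\theta_k)_{k\in\N}$ in $\ct$ with $\theta_0=0$ and $\theta_k\uparrow T$. The
associated \emph{Bermudan set} consists of the $\tau\in\ct$ such that
$\tau\in\{\theta_0,\theta_1,\dots\}\cup\{T\}$ a.s. Throughout, a \emph{set of
strategies} $\Theta$ is either a Bermudan set or the whole of $\ct$. In both cases
$\Theta$ is stable under \emph{concatenation}: if $\tau,\tau'\in\Theta$ and
$A\in\cf_{\tau\wedge\tau'}$, then $\tau\one_A+\tau'\one_{A^c}\in\Theta$.

For $S\in\Theta$, we set
\[
\Theta_S:=\{\tau\in\Theta:\tau\geq S\},\qquad
\Theta_{S^+}:=\{\tau\in\Theta_S:\tau>S\text{ on }\{S<T\}\}.
\]
Note that $T\in\Theta_{S^+}$. All topological notions on $\Theta_{S^+}$ refer to the
distance
\[
D(\tau,\tau'):=P(\tau\neq\tau').
\]

\begin{lemma}\label{lem_complete}
The metric space $(\Theta_{S^+},D)$ is complete.
\end{lemma}

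\begin{proof}
A Cauchy sequence has a subsequence $(\tau_n)$ with
$\sum_nD(\tau_n,\tau_{n+1})<\infty$. By the Borel--Cantelli lemma, $\tau_n$ is a.s.\
constant from some random rank on. Its limit $\tau$ is thus a stopping time
satisfying the pathwise conditions which define $\Theta_{S^+}$, and
$D(\tau_n,\tau)\to0$.
\end{proof}

\begin{definition}
A \emph{pay-off} is an admissible family $\xi=(\xi(\tau),\tau\in\Theta)$: each
$\xi(\tau)$ is $\cf_\tau$-measurable, and $\xi(\tau)=\xi(\tau')$ on
$\{\tau=\tau'\}$. It is \emph{bounded} if
$\sup_{\tau\in\Theta}\|\xi(\tau)\|_\infty<\infty$.
\end{definition}

Every bounded progressive process defines a bounded pay-off.

\subsection{The optimisation problem}\label{sub_problem}

An \emph{evaluation} is a family $\rho=(\rho_S)_{S\in\ct}$ with the following
properties, for all $S,S'\in\ct$ and $\eta,\eta',\eta_n\in L^\infty(\cf_T)$.
\begin{itemize}
\item[(i)] $\rho_S$ maps $L^\infty(\cf_T)$ to $L^\infty(\cf_S)$.
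\item[(ii)] \emph{(admissibility)} $\rho_S[\eta]=\rho_{S'}[\eta]$ on $\{S=S'\}$.
\item[(iii)] \emph{(knowledge preservation)} $\rho_S[\eta]=\eta$ if $\eta$ is
$\cf_S$-measurable.
\item[(iv)] \emph{(monotonicity)} $\rho_S[\eta]\leq\rho_S[\eta']$ if
$\eta\leq\eta'$.
\item[(v)] \emph{(consistency)} $\rho_S[\rho_{S'}[\eta]]=\rho_S[\eta]$ if
$S\leq S'$.
\item[(vi)] \emph{(local property)} If $A\in\cf_S$ and $\eta=\eta'$ on $A$, then
$\rho_S[\eta]=\rho_S[\eta']$ on $A$.
\item[(vii)] \emph{(continuity from below)} $\rho_S[\eta_n]\uparrow\rho_S[\eta]$ if
$\eta_n\uparrow\eta$.
\end{itemize}
The restrictions $\rho_{S,\tau}$ of $\rho_S$ to $L^\infty(\cf_\tau)$ then satisfy
the properties (i)--(vii) of \cite{GQY} with $p=\infty$. In particular, the Snell
envelope characterization and the Dynamic Programming Principle of \cite{GQY} apply
to them. By (iv) and (vii), each uniformly bounded sequence $(\eta_n)$ satisfies
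\begin{equation}\label{fatou}
\rho_S[\liminf_n\eta_n]\leq\liminf_n\rho_S[\eta_n].
\end{equation}
Two further properties are assumed only where we say so.
\begin{itemize}
\item[(viii)] \emph{(translation invariance)} $\rho_S[\eta+\zeta]=\rho_S[\eta]+\zeta$
for $\zeta\in L^\infty(\cf_S)$.
\item[(ix)] \emph{(convexity)}
$\rho_S[a\eta+(1-a)\eta']\leq a\rho_S[\eta]+(1-a)\rho_S[\eta']$ for $a\in[0,1]$.
\end{itemize}

Let $\xi$ be a bounded pay-off and let $S\in\Theta$. As in \cite{KQ,GQY}, the
\emph{value} and the \emph{strict value} are
\[
V(S):=\esssup_{\tau\in\Theta_S}\rho_S[\xi(\tau)],\qquad
V^+(S):=\esssup_{\tau\in\Theta_{S^+}}\rho_S[\xi(\tau)].
\]
A strategy $\tau\in\Theta_S$ is \emph{optimal from $S$} if
$\rho_S[\xi(\tau)]=V(S)$. The set of strategies which attain the strict value is
\[
\co_S(\xi):=\{\tau\in\Theta_{S^+}:\rho_S[\xi(\tau)]=V^+(S)\}.
\]

\subsection{Generic optimality}\label{sub_generic}

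\begin{definition}\label{def_conc}
The evaluation $\rho$ \emph{concentrates at} $S\in\ct$ if, for all
$\eta\in L^\infty(\cf_T)$, $M\geq\|\eta\|_\infty$, $\sigma\in\ct_{S^+}$ and
$\varepsilon>0$, there exists $A\in\cf_\sigma$ such that
\[
P(A\cap\{S<T\})\leq\varepsilon\qquad\text{and}\qquad
E\big[\rho_S[\eta\one_A-M\one_{A^c}]\big]\geq E\big[\rho_S[\eta]\big]-\varepsilon.
\]
\end{definition}

\begin{theorem}[Generic optimality]\label{thm_generic}
Let $\rho$ be an evaluation and let $S\in\ct$.
\begin{itemize}
\item[1.] Assume that $\rho$ concentrates at $S$. Then, for each set of strategies
$\Theta$ containing $S$ and each bounded pay-off $\xi$, the set $\co_S(\xi)$ is a
dense $G_\delta$ in $\Theta_{S^+}$, and there exists a strategy which is optimal
from $S$.
\item[2.] Assume that $\rho$ satisfies (viii) and (ix). If, for $\Theta=\ct$, each
bounded pay-off has a strategy which is optimal from $S$, then $\rho$ concentrates
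at $S$.
\end{itemize}
\end{theorem}

For convex, translation invariant evaluations in continuous time, there is thus an
alternative. Either some bounded problem has no solution from $S$, or the strict
value of every bounded problem is attained generically. The proof uses the following
lemma.

\begin{lemma}\label{lem_phi}
Let $\xi$ be a bounded pay-off and let $S\in\Theta$. Set
$\Phi(\tau):=E[\rho_S[\xi(\tau)]]$ for $\tau\in\Theta_{S^+}$, and $v:=\sup\Phi$.
\begin{itemize}
\item[1.] $\Phi$ is lower semicontinuous.
\item[2.] $\co_S(\xi)=\{\Phi=v\}$.
\item[3.] If $\tau\in\co_S(\xi)$, the strategy $\hat\tau$ equal to $S$ on
$\{\xi(S)\geq V^+(S)\}$ and to $\tau$ elsewhere is optimal from $S$.
\end{itemize}
\end{lemma}

\begin{proof}
1. Let $D(\tau_n,\tau)\to0$. Passing to a subsequence, we may assume that
$\Phi(\tau_n)$ converges to the lower limit of the original sequence and that
$\sum_nD(\tau_n,\tau)<\infty$. Then, a.s., $\tau_n=\tau$ for large $n$, and so
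$\xi(\tau_n)\to\xi(\tau)$ by admissibility. Inequality \eqref{fatou} and Fatou's
lemma give $\Phi(\tau)\leq\lim_n\Phi(\tau_n)$.

2. Clearly $\Phi=v$ on $\co_S(\xi)$. Conversely, let $\Phi(\tau)=v$ and
$\tau'\in\Theta_{S^+}$. Let $\tau''$ be equal to $\tau'$ on the event
$\{\rho_S[\xi(\tau')]>\rho_S[\xi(\tau)]\}\in\cf_S$, and to $\tau$ elsewhere. By (vi),
$\rho_S[\xi(\tau'')]=\rho_S[\xi(\tau)]\vee\rho_S[\xi(\tau')]$. Since
$\Phi(\tau'')\leq\Phi(\tau)$, that event is negligible. Hence $\tau\in\co_S(\xi)$.

3. We argue as in \cite[Proposition 2.2]{GQY}. Let $\tau'\in\Theta_S$, and let
$\tau''\in\Theta_{S^+}$ be equal to $T$ on $\{\tau'=S\}$ and to $\tau'$ elsewhere.
By (iii) and (vi), $\rho_S[\xi(\tau')]$ equals $\xi(S)$ on $\{\tau'=S\}$, and it
equals $\rho_S[\xi(\tau'')]\leq V^+(S)$ elsewhere. So
$V(S)\leq\xi(S)\vee V^+(S)$. By (iii) and (vi) again, the right-hand side is
$\rho_S[\xi(\hat\tau)]$.
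\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_generic}]
1. By Lemma \ref{lem_phi}, $\co_S(\xi)$ is the intersection of the open sets
$\{\Phi>v-1/j\}$, $j\geq1$. We show that these sets are dense.

Let $\tau_0\in\Theta_{S^+}$ and $\varepsilon>0$. Choose $\tau_1\in\Theta_{S^+}$ with
$\Phi(\tau_1)>v-\varepsilon$. Apply Definition \ref{def_conc} with
$\eta=\xi(\tau_1)$, $\sigma=\tau_0\wedge\tau_1$ and
$M=\sup_\tau\|\xi(\tau)\|_\infty$. This gives $A\in\cf_{\tau_0\wedge\tau_1}$, and we
set
\[
\tau:=\tau_1\one_A+\tau_0\one_{A^c}\in\Theta_{S^+}.
\]
As $\tau_0=\tau_1=T$ on $\{S=T\}$, we have $D(\tau,\tau_0)\leq\varepsilon$. Moreover
$\xi(\tau)\geq\eta\one_A-M\one_{A^c}$, so that
$\Phi(\tau)\geq\Phi(\tau_1)-\varepsilon>v-2\varepsilon$. This proves the density.

By Lemma \ref{lem_complete} and Baire's theorem, $\co_S(\xi)$ is a dense $G_\delta$.
In particular it is not empty, and Lemma \ref{lem_phi} provides an optimal strategy.

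\medskip
2. Let $\eta$, $M$, $\sigma$, $\varepsilon$ be as in Definition \ref{def_conc}.
Consider the bounded pay-off
\[
\xi(\tau):=\rho_\tau[\eta]-(\tau-S)^+-\one_{\{\tau=S<T\}},
\]
which is admissible by (ii). By (v) and (viii), each $\tau\in\ct_S$ satisfies
\[
\rho_S[\xi(\tau)]=\rho_S[\eta-(\tau-S)]-\one_{\{\tau=S<T\}}\leq\rho_S[\eta].
\]
For $\tau=(S+r)\wedge T$ with $r>0$, the left-hand side is at least
$\rho_S[\eta]-r$. Hence $V(S)=\rho_S[\eta]$.

Let $\tau^*$ be optimal from $S$, and set $\Delta:=\tau^*-S$. By the last display,
$\tau^*\in\ct_{S^+}$ and $\rho_S[\eta-\Delta]=\rho_S[\eta]$. For $\lambda\geq1$,
convexity gives
\[
\rho_S[\eta]=\rho_S[\eta-\Delta]\leq
\tfrac1\lambda\rho_S[\eta-\lambda\Delta]+\big(1-\tfrac1\lambda\big)\rho_S[\eta],
\]
that is, $\rho_S[\eta-\lambda\Delta]\geq\rho_S[\eta]$.

For $r>0$, let $A:=\{\tau^*\wedge\sigma\leq S+r\}\in\cf_\sigma$. Since
$\tau^*\wedge\sigma>S$ on $\{S<T\}$, we can choose $r$ so that
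$P(A\cap\{S<T\})\leq\varepsilon$. On $A^c$ we have $\Delta>r$. With
$\lambda=1\vee(2M/r)$, we get $\eta\one_A-M\one_{A^c}\geq\eta-\lambda\Delta$.
Therefore $\rho_S[\eta\one_A-M\one_{A^c}]\geq\rho_S[\eta]$.
\end{proof}

\begin{remark}
In a simple case the optimal strategy can be written down. Let $\cf_0$ be trivial,
and let $\rho$ satisfy (viii) and concentrate at $0$. Take the grid
$t_k=T(1-2^{-k})$ and the pay-off $\xi(\tau)=(\tau/T)\one_{\{\tau<T\}}$, for which
the linear problem has no solution. For $k\geq1$, choose $A_k\in\cf_{t_1}$ with
$P(A_k)\leq2^{-k}$ and $\rho_0[\one_{A_k}]\geq1-2^{-k}$. Let $J$ be the last $k$ for
which $A_k$ occurs, with $J=1$ if there is none. Then $t_J$ is a stopping time, and
$\xi(t_J)\geq\one_{A_k}-2^{-k}$ for all $k$. Hence $\rho_0[\xi(t_J)]=1$, although
$\xi(t_J)<1$ a.s.
\end{remark}

\subsection{A universal optimal stopping time}\label{sub_universal}

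\begin{theorem}[Universal optimality]\label{thm_universal}
Let $\rho$ be an evaluation which concentrates at $S\in\Theta$. Let $X$ be a
progressive process with values in a separable metric space $\mathbb X$. For
$F:\mathbb X\to\R$ bounded and lower semicontinuous, set $\xi^F(\tau):=F(X_\tau)$.
Then
\[
\co^*:=\bigcap_F\co_S(\xi^F),
\]
where the intersection is over all such $F$, is a dense $G_\delta$ in
$\Theta_{S^+}$. If $\Theta=\ct$ and $X$ is right-continuous, each $\tau^*\in\co^*$
is optimal from $S$ for all the pay-offs $\xi^F$.
\end{theorem}

\begin{proof}
Fix a countable base of $\mathbb X$. Let $\mathcal D$ be the countable set of finite
maxima of functions $a\one_U+b\one_{U^c}$, where $U$ is in the base and $a\geq b$
are rational. These functions are bounded and lower semicontinuous. Each bounded
lower semicontinuous $F$ is the supremum of the elements of $\mathcal D$ below it,
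and so there are $F_m\in\mathcal D$ with $F_m\uparrow F$.

Let $\tau^*\in\bigcap_{F'\in\mathcal D}\co_S(\xi^{F'})$. By (vii), each
$\tau\in\Theta_{S^+}$ satisfies
\[
\rho_S[F(X_\tau)]=\lim_m\rho_S[F_m(X_\tau)]
\leq\lim_m\rho_S[F_m(X_{\tau^*})]=\rho_S[F(X_{\tau^*})].
\]
Thus $\co^*=\bigcap_{F'\in\mathcal D}\co_S(\xi^{F'})$. This set is a dense
$G_\delta$, by Theorem \ref{thm_generic} and Baire's theorem.

If $\Theta=\ct$ and $X$ is right-continuous, then
$\liminf_jF(X_{(S+1/j)\wedge T})\geq F(X_S)$. By \eqref{fatou}, we get
$V^+(S)\geq\xi^F(S)$. As $V(S)=\xi^F(S)\vee V^+(S)$ by Lemma \ref{lem_phi}, the
value and the strict value coincide.
\end{proof}

\begin{remark}
For a Brownian motion $W$, the choice $X_t=(t,W_{\cdot\wedge t})$ covers all bounded
lower semicontinuous functionals of the stopped path. The theorem fails for
\emph{upper} semicontinuous $F$, even with $X_t=t$. Indeed, given $\tau^*\in\ct$,
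choose $t_0\in(0,T)$ with $P(\tau^*=t_0)=0$. The pay-off $\one_{\{\tau=t_0\}}$ on
$\ct$ has value $1$ at time $0$, and $\tau^*$ earns $0$.
\end{remark}

\subsection{The first hitting time: Discussion}\label{sub_hitting}

On a Bermudan set, the strategy shown to be optimal in \cite[Theorem 2.3]{GQY} is
\[
\nu_0:=\essinf\{\tau\in\Theta:V(\tau)=\xi(\tau)\}.
\]
We call a grid \emph{a.s.\ finite} if, a.s., $\theta_k=T$ for some $k$ depending on
$\omega$.

\begin{proposition}\label{prop_hitting}
Let $\rho$ be an evaluation which satisfies (viii) and concentrates at each of the
times $t_k=T(1-2^{-k})$, $k\in\N$. There exists an a.s.\ finite Bermudan grid on
which the pay-off $\xi(\tau)=(\tau/T)\one_{\{\tau<T\}}$ satisfies
\[
V(0)=1\qquad\text{and}\qquad\rho_0[\xi(\nu_0)]=0.
\]
\end{proposition}

\begin{proof}
Fix $k$. Apply Definition \ref{def_conc} with $S=t_k$, $\sigma=t_{k+1}$, $\eta=M=1$
and $\varepsilon=2^{-k-1-j}$, for each $j\geq1$. Let $C_{k+1}\in\cf_{t_{k+1}}$ be the
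union of the events obtained. Then $P(C_{k+1})\leq2^{-k-1}$ and
$E[\rho_{t_k}[\one_{C_{k+1}}]]\geq1$. Hence $\rho_{t_k}[\one_{C_{k+1}}]=1$.

Let $B_0:=\Omega$ and $B_k:=C_1\cap\dots\cap C_k$. By (vi),
$\rho_{t_k}[\one_{B_{k+1}}]=\one_{B_k}$. By (v), it follows that
$\rho_{t_k}[\one_{B_m}]=\one_{B_k}$ for all $m\geq k$. We define
\[
\theta_k:=t_k\one_{B_k}+T\one_{B_k^c}.
\]
This is a Bermudan grid, and it is a.s.\ finite because $P(B_k)\to0$.

For $m\geq k$, we have $\xi(\theta_m)\geq\one_{B_m}-2^{-m}$. By (ii) and (viii),
$\rho_{\theta_k}[\xi(\theta_m)]\geq1-2^{-m}$ on $B_k$. Letting $m\to\infty$, we get
$V(\theta_k)=1$ on $B_k=\{\theta_k<T\}$. In particular, $V(0)=1$. The family $V$ is
admissible \cite[Lemma 2.1]{GQY}, so each $\tau\in\Theta$ satisfies
\begin{equation}\label{strict}
V(\tau)=1>\xi(\tau)\quad\text{on }\{\tau<T\}.
\end{equation}
Therefore $\nu_0=T$ and $\xi(\nu_0)=0$.
\end{proof}

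\begin{remark}
On an a.s.\ finite grid, the LUSC assumptions of \cite{GQY} on $\xi$ and on $V$ hold
automatically. This example thus meets all the hypotheses of
\cite[Theorem 2.3]{GQY} except the LUSC of $\rho$, which therefore cannot be
removed. It also shows a limit of Theorem \ref{thm_generic}. A strategy which is
optimal from $0$ exists, and it stops before $T$ with positive probability. By
\eqref{strict}, stopping is then no longer optimal. So optimality from a given time
cannot in general be strengthened to optimality at all later times.
\end{remark}

\section{Non-linear operators induced by BSDEs}\label{sec_bsde}

\subsection{The evaluations $\rho^g$}

From now on, the filtration is the augmented filtration of a $d$-dimensional
Brownian motion $W$.

\begin{definition}\label{def_driver}
A \emph{driver} is a map $g:\Omega\times[0,T]\times\R^d\to(-\infty,+\infty]$, given
as the pointwise limit of a non-decreasing sequence $(g_n)_{n\in\N}$ of real-valued
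maps. Each $g_n$ is predictable for fixed $z$, satisfies $g_n(t,0)=0$, and is
Lipschitz in $z$ with a constant depending only on $n$.
\end{definition}

A driver is bounded below by $-K|z|$ for some constant $K$. Conversely, each lower
semicontinuous $g:\R^d\to(-\infty,+\infty]$ with $g(0)=0$ and $g(z)\geq-K|z|$ is a
driver, with $g_n(z)=\inf_u\{g(u)+(K+n)|z-u|\}$.

For $\eta\in L^2(\cf_T)$, let $(Y,Z)$ be the solution of
\begin{equation}\label{bsde}
Y_t=\eta+\int_t^Tg_n(u,Z_u)\,du-\int_t^TZ_u\cdot dW_u,
\end{equation}
and set $\ce^n_S[\eta]:=Y_S$. The process $Y$ is continuous. We use the following
standard consequences of uniqueness, comparison and stability for Lipschitz BSDEs
(see \cite{EPQ,P04}).
\begin{itemize}
\item[(B1)] The operators $\ce^n_S:L^2(\cf_T)\to L^2(\cf_S)$ are continuous. They
satisfy (ii)--(vi) and (viii) for square-integrable random variables.
\item[(B2)] $\ce^n_S[\eta]\leq\ce^{n+1}_S[\eta]$.
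\item[(B3)] Let $z$ be a bounded predictable process, let $R_S\in L^2(\cf_S)$, and
set $R_t:=R_S-\int_S^tg_n(u,z_u)\,du+\int_S^tz_u\cdot dW_u$ for $t\geq S$. Then
$\ce^n_S[R_\kappa]=R_S$ for all $\kappa\in\ct_S$.
\end{itemize}
For $\eta\in L^\infty(\cf_T)$, we define
\[
\rho^g_S[\eta]:=\lim_{n\to\infty}\uparrow\ce^n_S[\eta].
\]
Then $\rho^g$ is an evaluation satisfying (viii), as we check in the Appendix. This
is the monotone approximation used by Peng \cite{P99} to construct smallest
supersolutions; see \cite{DHK,HKM} for the general theory of these. Our results hold
for any choice of the sequence $(g_n)$.

For $\gamma>0$, we set
\[
h_\gamma(t):=\sup_{z\in\R^d}\big(g(t,z)-\gamma|z|^2\big)
=\sup_{n\in\N}\ \sup_{z\in\mathbb Q^d}\big(g_n(t,z)-\gamma|z|^2\big).
\]
This is the integrand in \eqref{test}. It is predictable, with values in
$[0,+\infty]$.

\subsection{The integral test}

\begin{theorem}[Integral test]\label{thm_test}
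Let $g$ be a driver, let $\rho=\rho^g$, and let $S\in\ct$. The following statements
are equivalent.
\begin{itemize}
\item[(a)] Condition \eqref{test} holds for all $\gamma>0$ and $s>0$.
\item[(b)] $\rho$ concentrates at $S$.
\item[(c)] For each Bermudan set $\Theta$ containing $S$ and each bounded pay-off
$\xi$, the set $\co_S(\xi)$ is a dense $G_\delta$ in $\Theta_{S^+}$.
\item[(d)] For $\Theta=\ct$ and each bounded pay-off $\xi$, the set $\co_S(\xi)$ is
a dense $G_\delta$ in $\ct_{S^+}$.
\item[(e)] For $\Theta=\ct$, each bounded pay-off has a strategy which is optimal
from $S$.
\end{itemize}
\end{theorem}

The proof rests on two lemmas, one for each side of the test.

\subsubsection{Concentration when the test holds}

\begin{lemma}\label{lem_shoot}
Statement (a) implies statement (b).
\end{lemma}

We start a forward solution just below the solution $Y$ associated with $\eta$. With
high probability, it falls below $-M$ very quickly. If it meets $Y$ first, it is
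stopped there.

\begin{proof}
Let $\eta$, $M$, $\sigma$, $\varepsilon$ be as in Definition \ref{def_conc}, and set
$\delta:=\varepsilon/4$.

\medskip\noindent\textbf{Step 1: choice of a control.}
Choose $m$ such that $Y_t:=\ce^m_t[\eta]$ satisfies
$E[Y_S]\geq E[\rho_S[\eta]]-\varepsilon/2$. The process $Y$ is continuous and
$|Y|\leq M$. Hence, with the convention $\inf\emptyset=+\infty$,
\[
\sigma':=\sigma\wedge\inf\{t\geq S:|Y_t-Y_S|\geq\delta\}
\]
belongs to $\ct_{S^+}$. Choose $\gamma>0$ with
$e^{-2\gamma\delta}\leq\varepsilon/2$.

Let $(q_j)_{j\in\N}$ be an enumeration of $\mathbb Q^d$ with $q_0=0$, and set
\[
h^n(t):=\max_{j\leq n}\big(g_n(t,q_j)-\gamma|q_j|^2\big).
\]
Then $0\leq h^n\uparrow h_\gamma$. Applying (a) with $s=1,\frac12,\frac13,\dots$, we
see that $\int_S^{\sigma'}h_\gamma(t)\,dt=+\infty$ on $\{S<T\}$. By monotone
convergence, we can fix $n\geq m$ such that
\begin{equation}\label{bad1}
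P\Big(S<T,\ \int_S^{\sigma'}h^n(t)\,dt<2M\Big)\leq\frac\varepsilon2.
\end{equation}
Let $z_t$ be the first of $q_0,\dots,q_n$ which attains the maximum in $h^n(t)$. The
process $z$ is bounded and predictable, and $g_n(t,z_t)=h^n(t)+\gamma|z_t|^2$.

\medskip\noindent\textbf{Step 2: the event $A$.}
For $t\in[S,T]$, let
\[
N_t:=\int_S^tz_u\cdot dW_u-\gamma\int_S^t|z_u|^2\,du,\qquad
R_t:=Y_S-2\delta-\int_S^th^n(u)\,du+N_t.
\]
Then $R$ is of the form (B3). We define
\[
\kappa:=\sigma'\wedge\inf\{t\geq S:R_t\geq Y_t\},\qquad
A:=\{R_\kappa>-M\}\in\cf_\kappa\subset\cf_\sigma.
\]
The process $e^{2\gamma N}$ is the stochastic exponential of
$2\gamma\int_S^\cdot z_u\cdot dW_u$. By the maximal inequality,
\begin{equation}\label{bad2}
P\Big(\sup_{t\in[S,T]}N_t\geq\delta\Big)\leq e^{-2\gamma\delta}
\leq\frac\varepsilon2.
\end{equation}
On $\{S<T\}$, outside the events in \eqref{bad1} and \eqref{bad2}, we have
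$R_t<Y_S-\delta\leq Y_t$ for all $t\in[S,\sigma']$. There, $\kappa=\sigma'$ and
$R_\kappa<M-\delta-2M<-M$. Hence $P(A\cap\{S<T\})\leq\varepsilon$.

\medskip\noindent\textbf{Step 3: the evaluation.}
Since $R_S<Y_S$ and both processes are continuous, $R_\kappa\leq Y_\kappa$. On $A^c$
we have $R_\kappa\leq-M$. By (B2) and (B1),
\[
R_\kappa\leq Y_\kappa\one_A-M\one_{A^c}
\leq\ce^n_\kappa[\eta]\one_A-M\one_{A^c}
=\ce^n_\kappa[\eta\one_A-M\one_{A^c}].
\]
We apply $\ce^n_S$ to both ends. By (B3), monotonicity and consistency,
\[
Y_S-2\delta=\ce^n_S[R_\kappa]\leq\ce^n_S[\eta\one_A-M\one_{A^c}]
\leq\rho_S[\eta\one_A-M\one_{A^c}].
\]
The left-hand side has expectation at least $E[\rho_S[\eta]]-\varepsilon$, which
completes the proof.
\end{proof}

\subsubsection{An exponential bound when the test fails}

The next lemma uses the classical exponential change of variable for quadratic BSDEs
(cf.\ \cite{Ko}).

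\begin{lemma}\label{lem_exp}
Assume that \eqref{test} fails for some $\gamma>0$ and $s>0$. Set
\[
H_t:=\int_S^{t\vee S}h_\gamma(u)\,du,\qquad
\sigma:=T\wedge\inf\{t\geq S:H_t\geq1\},\qquad B:=\{\sigma>S\}.
\]
Then $\sigma\in\ct_S$, $H_\sigma\leq1$, $B\in\cf_S$ and $P(B)>0$. Moreover, for each
stopping time $\pi$ with $S\leq\pi\leq\sigma$ and each $\eta\in L^\infty(\cf_\pi)$,
\begin{equation}\label{expbound}
e^{2\gamma\rho_S[\eta]}\leq E\big[e^{2\gamma(\eta+H_\pi)}\,\big|\,\cf_S\big].
\end{equation}
\end{lemma}

\begin{proof}
The process $H$ is adapted and non-decreasing, with values in $[0,+\infty]$. It is
left-continuous by monotone convergence. Hence $\sigma$ is a stopping time,
$B\in\cf_S$ and $H_\sigma\leq1$. In particular, $H$ is absolutely continuous on
$[S,\sigma]$. The event $\{S<T,\ H_{(S+s)\wedge T}<\infty\}$ has positive
probability. On this event $H_t\to0$ as $t\downarrow S$, so it is contained in $B$.

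Let $(Y,Z)$ solve \eqref{bsde}. Then $Y$ is bounded and $Y_\pi=\eta$. On $[S,\pi]$,
the process $\Psi:=e^{2\gamma(Y+H)}$ satisfies
\[
d\Psi_t=2\gamma\Psi_t\big(h_\gamma(t)+\gamma|Z_t|^2-g_n(t,Z_t)\big)dt
+2\gamma\Psi_tZ_t\cdot dW_t.
\]
The drift is non-negative, because
$g_n(t,z)\leq g(t,z)\leq h_\gamma(t)+\gamma|z|^2$. As $\Psi$ is bounded on
$[S,\pi]$, we get $\Psi_S\leq E[\Psi_\pi|\cf_S]$. This is \eqref{expbound} with
$\ce^n_S$ in place of $\rho_S$, and we let $n\to\infty$.
\end{proof}

\subsubsection{The proof of the integral test}

\begin{proof}[Proof of Theorem \ref{thm_test}]
By Lemma \ref{lem_shoot}, (a) implies (b). By Theorem \ref{thm_generic}, (b) implies
(c) and (d). By Lemma \ref{lem_phi}, (d) implies (e). We now assume that (a) fails,
and show that (c) and (e) fail. Let $\gamma$, $H$, $\sigma$, $B$ be as in Lemma
\ref{lem_exp}.

\medskip\noindent\textbf{Statement (c) fails.}
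Consider the grid
\[
\theta_0=0,\qquad\theta_1=S,\qquad\theta_2=\sigma\wedge\frac{S+T}2,\qquad
\theta_k=T\quad(k\geq3),
\]
and the pay-off $\xi(\tau):=-2\cdot\one_{\{\tau=T\}}$. On $B$ we have
$S<\theta_2<T$. The strategy $\theta_2\one_B+T\one_{B^c}\in\Theta_{S^+}$ thus shows
that $V^+(S)=0$ on $B$.

Let $\tau\in\co_S(\xi)$. The event $\{\tau<T\}=\{\tau=\theta_2<T\}$ is in
$\cf_{\theta_2}\subset\cf_\sigma$. So \eqref{expbound} applies to $\eta=\xi(\tau)$
with $\pi=\sigma$, and gives
\[
1\leq e^{2\gamma}\big(P(\tau<T|\cf_S)+e^{-4\gamma}\big)\quad\text{on }B.
\]
Hence $D(\tau,T)\geq(e^{-2\gamma}-e^{-4\gamma})P(B)$. This bound is positive and
does not depend on $\tau$, so $\co_S(\xi)$ is not dense.

\medskip\noindent\textbf{Statement (e) fails.}
For $\tau\in\ct$, set
\[
\xi(\tau):=-H_{\tau\wedge\sigma}-(\tau\wedge\sigma-S)^+-\one_{\{\tau=S\}}.
\]
This is a bounded, non-positive pay-off. On $B$, we have
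$\xi((S+1/j)\wedge T)\uparrow0$ as $j\to\infty$. By (vi) and (vii), $V(S)=0$ on $B$.

Let $\tau\in\ct_S$ and $\pi:=\tau\wedge\sigma$. The variable $\xi(\tau)$ is
$\cf_\pi$-measurable, and \eqref{expbound} gives
\[
e^{2\gamma\rho_S[\xi(\tau)]}\leq
E\big[\exp\big(-2\gamma(\pi-S+\one_{\{\tau=S\}})\big)\,\big|\,\cf_S\big].
\]
On $B$, either $\tau=S$ or $\pi>S$. The right-hand side is therefore strictly less
than $1$ on $B$. So $\rho_S[\xi(\tau)]<0=V(S)$ on $B$, and $\tau$ is not optimal.
\end{proof}

\subsection{The threshold on a given Bermudan grid}

The last pay-off is irregular to the right of $S$, which cannot happen on a Bermudan
grid. For drivers $g(z)$, we now show that irregularity at $T$ leads to the same
threshold. Recall that $g$ is superquadratic if $\sup_zg(z)/(1+|z|^2)=+\infty$.

\begin{theorem}[Bermudan threshold]\label{thm_bermudan}
Let $g$ be a driver depending on $z$ only, and let $\rho=\rho^g$.
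\begin{itemize}
\item[1.] If $g$ is superquadratic, then $\rho$ concentrates at every $S\in\ct$. In
particular, for each set of strategies $\Theta$ and each $S\in\Theta$, every bounded
pay-off has a strategy which is optimal from $S$. Moreover, Theorem
\ref{thm_universal} and Proposition \ref{prop_hitting} apply to $\rho$.
\item[2.] Assume that $g$ is not superquadratic, and that it is convex or locally
Lipschitz. Then, on each Bermudan grid with $P(\theta_k<T\text{ for all }k)>0$,
there is a bounded pay-off for which no strategy is optimal from $0$.
\end{itemize}
\end{theorem}

\begin{proof}
1. We have $h_\gamma\equiv+\infty$ for all $\gamma$. The claims follow from Theorems
\ref{thm_test} and \ref{thm_generic}.

\medskip
2. Here $g(z)\leq C(1+|z|^2)$ for some $C$. A finite convex function is locally
Lipschitz, so $g$ is locally Lipschitz in both cases. As $g(0)=0$, there are
$K,\gamma>0$ such that $g(z)\leq K|z|+\gamma|z|^2$ for all $z$.

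Let $G:=\{\theta_k<T\text{ for all }k\}$ and
\[
\xi(\tau):=\tau-T-\one_{G\cap\{\tau=T\}}.
\]
This is a bounded, non-positive pay-off. Since $\xi(\theta_k)=\theta_k-T\uparrow0$,
we have $V(0)=0$. Fix $\tau\in\Theta$, and set $\eta:=\xi(\tau)$ and
$\zeta:=1-e^{2\gamma\eta}$. Then $\zeta\geq0$, and $\zeta>0$ on $G$.

Let $(Y,Z)$ solve \eqref{bsde}. Set $b:=K|Z|^{-1}Z\one_{\{Z\neq0\}}$. Let $Q$ be the
probability with density
$L:=\exp(\int_0^Tb_t\cdot dW_t-\frac12\int_0^T|b_t|^2dt)$, and let
$W^Q:=W-\int_0^\cdot b_t\,dt$. The bounded process $\Psi:=e^{2\gamma Y}$ satisfies
\[
d\Psi_t=2\gamma\Psi_t\big(K|Z_t|+\gamma|Z_t|^2-g_n(t,Z_t)\big)dt
+2\gamma\Psi_tZ_t\cdot dW^Q_t,
\]
so it is a $Q$-submartingale. Since $|b|\leq K$, we have $E[1/L]\leq e^{K^2T}$. By
the Cauchy--Schwarz inequality,
\[
1-e^{2\gamma\ce^n_0[\eta]}\geq E[L\zeta]\geq\frac{(E[\sqrt\zeta])^2}{E[1/L]}
\geq e^{-K^2T}(E[\sqrt\zeta])^2>0.
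\]
The last bound does not depend on $n$. Hence $\rho_0[\xi(\tau)]<0=V(0)$.
\end{proof}

\section{Examples}\label{sec_examples}

\subsection{Drivers depending on $z$ only}

Let $g(z)=|z|^p$ with $p\geq1$. In continuous time, and on each grid which is
infinite with positive probability, all bounded problems are solvable if and only if
$p>2$.

The driver $g(z)=|z|^3\sin^2|z|$ is superquadratic as well. It vanishes on spheres
of arbitrarily large radius, so its largest convex minorant is $0$. This case
therefore does not follow from the convex one by comparison.

\subsection{Constrained BSDEs}

Let $\Gamma$ be a closed subset of $\R^d$ with $0\in\Gamma$ and $\Gamma\neq\R^d$.
Take $g_n(z)=n\operatorname{dist}(z,\Gamma)$. Then $g$ is $0$ on $\Gamma$ and
$+\infty$ elsewhere, so it is superquadratic. The evaluation $\rho^g$ is a
$g_\Gamma$-expectation in the sense of \cite{PX,Wu}. By \cite{P99},
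$\rho^g_0[\eta]$ is the least capital from which $\eta$ can be super-replicated by
trading in $W$ with positions in $\Gamma$. The case $\Gamma=\R^{d'}\times\{0\}$,
$d'<d$, corresponds to an incomplete market.

By Theorem \ref{thm_universal}, there is a single exercise time $\tau^*$ such that
\[
\sup_{\tau\in\ct}\rho^g_0\big[F(\tau,W_{\cdot\wedge\tau})\big]
=\rho^g_0\big[F(\tau^*,W_{\cdot\wedge\tau^*})\big]
\]
for all bounded lower semicontinuous $F$. In other words, the same exercise time is
the most expensive one to hedge for all these American options.

\subsection{Time-dependent drivers}

Let $\mu$ be a finite non-negative predictable process and let $g(t,z)=\mu_t|z|$,
with $g_n(t,z)=(\mu_t\wedge n)|z|$. This models a drift which is only known to be
bounded by $\mu_t$. Here $h_\gamma=\mu^2/(4\gamma)$. So all bounded problems in
continuous time are solvable from $0$ if and only if $\int_0^s\mu_t^2\,dt=+\infty$
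a.s.\ for all $s\in(0,T]$. For $\mu_t=t^{-\alpha}\one_{\{t>0\}}$, the condition is
$\alpha\geq1/2$. The test can thus hold for a driver of linear growth in $z$.

For $g(t,z)=\mu_t|z|^2$, the process $h_\gamma$ is $+\infty$ on $\{\mu>\gamma\}$ and
$0$ elsewhere. The test holds at $0$ if and only if, a.s., $\mu$ is essentially
unbounded on every interval $(0,s)$.

\section[Appendix]{Appendix: The properties of $\rho^g$}

\begin{proposition}
For each driver $g$, the family $\rho^g$ satisfies (i)--(viii).
\end{proposition}

\begin{proof}
By (B1), $|\ce^n_S[\eta]|\leq\|\eta\|_\infty$. Together with (B2), this shows that
the limit defining $\rho^g_S[\eta]$ exists and that (i) holds. Properties (ii),
(iii), (iv), (vi) and (viii) pass to the limit.

Let $\eta_j\uparrow\eta$, with $\eta_j,\eta\in L^\infty(\cf_T)$. The convergence
also holds in $L^2$, so $\ce^n_S[\eta_j]\uparrow\ce^n_S[\eta]$ by (B1). Exchanging
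the suprema over $n$ and $j$ gives (vii).

Finally, let $S\leq S'$. The double sequence $\ce^n_S[\ce^m_{S'}[\eta]]$ is
non-decreasing in both indices. Using the continuity from below of $\ce^n_S$ and its
consistency, we get
\[
\rho^g_S[\rho^g_{S'}[\eta]]=\sup_{n,m}\ce^n_S[\ce^m_{S'}[\eta]]
=\sup_n\ce^n_S[\ce^n_{S'}[\eta]]=\sup_n\ce^n_S[\eta]=\rho^g_S[\eta],
\]
which is (v).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BY} E. Bayraktar and S. Yao, Optimal stopping for non-linear expectations,
Parts I and II, \emph{Stochastic Process. Appl.} 121 (2011); arXiv:0905.3601.

\bibitem{DHB} F. Delbaen, Y. Hu and X. Bao, Backward SDEs with superquadratic
growth, \emph{Probab. Theory Related Fields} 150 (2011); arXiv:0902.3316, whose
numbering we use.

\bibitem{DHK} S. Drapeau, G. Heyne and M. Kupper, Minimal supersolutions of convex
BSDEs, \emph{Ann. Probab.} 41 (2013); arXiv:1106.1400.

\bibitem{EK} N. El Karoui, Les aspects probabilistes du contr\^ole stochastique,
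Lecture Notes in Math. 876, Springer, 1981.

\bibitem{EPQ} N. El Karoui, S. Peng and M.-C. Quenez, Backward stochastic
differential equations in finance, \emph{Math. Finance} 7 (1997), 1--71.

\bibitem{EOO} B. Elmansouri, A. Ouknine and Y. Ouknine, Reflected backward
stochastic differential equations on Meyer $\sigma$-fields and nonlinear optimal
stopping, arXiv:2612.12983.

\bibitem{GA} M. Grigorova and O. Aldalbahi, Non-linear optimal stopping with
Bermudan strategies: the infinite horizon case, arXiv:2608.08299.

\bibitem{GIOQ} M. Grigorova, P. Imkeller, Y. Ouknine and M.-C. Quenez, Optimal
stopping with $f$-expectations: the irregular case, \emph{Stochastic Process. Appl.}
130 (2020); arXiv:1611.09179.

\bibitem{GQ} M. Grigorova and M.-C. Quenez, Optimal stopping and a non-zero-sum
Dynkin game in discrete time with risk measures induced by BSDEs, arXiv:1705.03724.

\bibitem{GQY} M. Grigorova, M.-C. Quenez and P. Yuan, Optimal stopping: Bermudan
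strategies meet non-linear evaluations, arXiv:2301.11102. We use the numbering of
the version dated 13 January 2023.

\bibitem{HKM} G. Heyne, M. Kupper and C. Mainberger, Minimal supersolutions of BSDEs
with lower semicontinuous generators, arXiv:1110.3254.

\bibitem{Ko} M. Kobylanski, Backward stochastic differential equations and partial
differential equations with quadratic growth, \emph{Ann. Probab.} 28 (2000),
558--602.

\bibitem{KQ} M. Kobylanski and M.-C. Quenez, Optimal stopping time problem in a
general framework, \emph{Electron. J. Probab.} 17 (2012); arXiv:1009.3862.

\bibitem{P99} S. Peng, Monotonic limit theorem of BSDE and nonlinear decomposition
theorem of Doob--Meyer's type, \emph{Probab. Theory Related Fields} 113 (1999),
473--499.

\bibitem{P04} S. Peng, Nonlinear expectations, nonlinear evaluations and risk
measures, Lecture Notes in Math. 1856, Springer, 2004, 165--253.

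\bibitem{PX} S. Peng and M. Xu, Reflected BSDE with a constraint and a new
Doob--Meyer nonlinear decomposition, arXiv:math/0611869.

\bibitem{QS} M.-C. Quenez and A. Sulem, Reflected BSDEs and robust optimal stopping
for dynamic risk measures with jumps, \emph{Stochastic Process. Appl.} 124 (2014),
3031--3054.

\bibitem{Wu} H. Wu, Optimal stopping under $g_\Gamma$ expectation, arXiv:1105.2108.

\end{thebibliography}

\end{document}
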